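# Lower Bounds for Solving Large-Scale Nonlinear Monotone Equations with a Known Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free projection methods reduce the error in a strongly monotone Lipschitz equation with condition number $\kappa$ by a factor of ten in $O(\kappa)$ evaluations, without using sparsity. The classical matching lower bounds collapse when the Jacobian has a known sparse pattern, because their examples are linear. We prove that these bounds nevertheless hold, almost in full, for sparse nonlinear equations. For every $s\ge55$ and $\kappa\ge2$ there is a pattern with at most $s$ entries in each row and column for which every randomized algorithm needs $\Omega(\kappa^{1-50/s}/(s+\ln\kappa)^7)$ evaluations in the worst case. The algorithm may know the pattern, receive exact derivatives and use unlimited storage and arithmetic. For gradients of strongly convex functions the same bound holds with $\sqrt\kappa$ in place of $\kappa$. Over all patterns with $s$ of order $\ln\kappa$, suitably scaled three-term conjugate gradient projection methods, and Nesterov's method for gradients, are therefore optimal up to logarithmic factors.

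**Keywords:** nonlinear monotone equations, derivative-free, sparse Jacobian, evaluation complexity.

**AMS Subject Classification:** 90C06; 90C25; 90C60; 65H10; 68Q17.

## 1 Introduction

Derivative-free projection methods are designed for large systems

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone. We mainly consider maps that satisfy

$$(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\| \tag{1.2}$$

for all $x,y$, with $\mu>0$ and the Euclidean norm. We write $\kappa=L/\mu$ and denote the unique solution by $x^*$.

Following Solodov and Svaiter [12], these methods choose a trial point $z_k=x_k+\alpha_kd_k$ and set

$$x_{k+1}=x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k). \tag{1.3}$$

The three-term conjugate gradient directions of Koorapetse and Kaelo [6, Lemmas 1 and 3] satisfy

$$F(x_k)^Td_k\le-\tau_1\|F(x_k)\|^2,\qquad \|d_k\|\le\tau_2\|F(x_k)\| \tag{1.4}$$

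with constants $\tau_1,\tau_2>0$. With a suitably scaled line search, this is enough to reduce the error tenfold in $O(\kappa)$ evaluations.

Large systems are usually sparse. In Problems 5–10 of [6], for example, each equation involves at most three unknowns, and these are known in advance. Projection methods ignore this information. Their low storage would be a poor bargain if a method that exploits sparsity could always manage with, say, polylogarithmically many evaluations. Existing lower bounds do not exclude this possibility.

The classical bounds, of order $\kappa$ for equations and $\sqrt\kappa$ for gradients, use affine maps [8, 9, 10]. Suppose that the Jacobian has a known pattern with at most $s$ entries in each row and column. The column grouping of Curtis, Powell and Reid [2] then recovers an affine map from at most $s^2+1$ evaluations, whatever $n$ and $\kappa$ may be.

Other lower bounds allow derivatives or parallel queries. Those of Arjevani, Shamir and Shiff [1], and the recent bounds for monotone operators of Zhang et al. [14], hide an orthonormal frame. Zhou et al. [15] hide a partition of the coordinates. None of these families has a fixed sparse pattern.

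On the algorithmic side, Griewank and Toint [5] exploit sums of functions of few variables. Dong et al. [4] minimize such sums of convex functions with a number of calls to individual summands that is nearly linear in their total dimension. Those calls are made one after another, so this does not give a polylogarithmic number of evaluations of the whole gradient.

In this paper we show that, for every $s\ge55$, there are known patterns on which

$$\Omega\big(\Phi_s(\kappa)\big),\qquad \Phi_s(t)=\frac{t^{1-50/s}}{(s+\ln t)^7}, \tag{1.5}$$

evaluations are necessary to reduce the error tenfold under (1.2). For gradients, $\Omega(\Phi_s(\sqrt\kappa))$ evaluations are necessary. In particular, no exponent below $1$, or below $1/2$ for gradients, is achievable for every fixed $s$, even with constants depending arbitrarily on $s$. To our knowledge, no lower bound growing as a power of $\kappa$ has been published for unrestricted algorithms with a known pattern of bounded degree.

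The hard equations are constructed in Section 2 and analysed in Section 3. Section 4 compares the bounds with known methods, and Section 5 concludes.

## 2 Construction

We use three known ideas: pointer chasing as an obstacle to parallel work [11], the nearly orthogonal incidence vectors of graphs of polynomials over a finite field [3], and the Douglas–Rachford operator [7].

Our pointers are lines in a finite space. A low-dimensional convex cone is attached to each point of the space. The cones along the current line carry a small hidden cut, which determines the next line. There are far more lines than points, so one evaluation can inspect only a small fraction of the lines. The main difficulty is to connect variables indexed by lines to variables indexed by points without spoiling the condition number. The *link* defined below does this.

**Parameters.** Let $r\ge2$ be even, let $\ell\ge2$ be a power of two, and let $T\ge1$ be an integer. Put

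$$\begin{gathered}
q=\ell^{r/2},\qquad m=r\log_2(\ell q),\qquad K=(T+1)m,\qquad \Gamma=8r\ell^2,\\
\Lambda=\Gamma\sqrt{r\ell m},\qquad J=64\Lambda^2K=2^{12}r^3\ell^5m^2(T+1),\qquad \delta=\frac1{80K\sqrt q}.
\end{gathered} \tag{2.1}$$

**Systems and trees.** A *system* is a finite list of constraints $y_{I_k}\in C_k$ on a real vector $y$, where each $I_k$ is a set of variables and each $C_k$ is nonempty, closed and convex. Its residual is

$$\operatorname{res}(y)=\Big(\sum_k\operatorname{dist}(y_{I_k},C_k)^2\Big)^{1/2}.$$

Place a variable at each vertex of a complete binary tree, and impose one constraint on every parent $u$ and its children $v,v'$. We use three kinds of tree:

- a *copy tree* has the constraints $v=v'=u/\sqrt2$;
- a *sum tree* has the constraints $u=v+v'$;
- a *bound tree* has the constraints $\max\{|v|,|v'|\}\le u$.

**Lines.** Fix a subset $H$ of the field $\mathbb F_q$ with $|H|=\ell$. Let $\Sigma$ be the set of affine functions $\mathbb F_q\to\mathbb F_q$ with slope in $H$. Put $\mathcal P=\Sigma^r$, so that $|\mathcal P|=2^m$. We identify $p=(\sigma_1,\dots,\sigma_r)\in\mathcal P$ with the line

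$$\{(c,\sigma_1(c),\dots,\sigma_r(c)):c\in\mathbb F_q\}\subset\mathbb F_q^{r+1},$$

and write $\alpha(p)\in H^r$ for its vector of slopes. A line is determined by its slope and any one of its points.

For $0\le j\le r$, let $\mathcal I_j=\mathbb F_q^{j+1}\times\Sigma^{r-j}$ and define

$$\pi_j(c,p)=(c,\sigma_1(c),\dots,\sigma_j(c),\sigma_{j+1},\dots,\sigma_r),\qquad u_p^j=q^{-1/2}\sum_{c\in\mathbb F_q}e_{\pi_j(c,p)},$$

where $e_\nu$ is a coordinate vector. Thus $u_p^r$ is the normalized incidence vector of $p$.

**Links.** A *link* joins $X\in\mathbb R^{\mathcal P}$ to $Y^r\in\mathbb R^{\mathcal I_r}$. It has vectors of variables $Y^j\in\mathbb R^{\mathcal I_j}$ for $0\le j\le r$, and $Z^j\in\mathbb R^{\mathbb F_q\times\Sigma}$ and $\theta^j\in\mathbb R^\Sigma$ for $1\le j\le r$. It consists of the following $3r+1$ families of trees, where $1\le j\le r$. Inner vertices are new variables.

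- (a) For each $p\in\mathcal P$, a copy tree with root $X_p$ and leaves $Y^0_{(c,p)}$, $c\in\mathbb F_q$.
- (b$_j$) For each $\nu\in\mathcal I_j$, a sum tree with root $Y^j_\nu$. Its leaves are the $\ell$ variables $Y^{j-1}_{\nu'}$ whose index $\nu'=(c,\dots,\sigma_j,\dots)$ becomes $\nu$ when $\sigma_j$ is replaced by $\sigma_j(c)$.
- (c$_j$) For each $(c,\sigma)\in\mathbb F_q\times\Sigma$, a bound tree with root $Z^j_{c,\sigma}$. Its leaves are all $Y^{j-1}_\nu$ whose index has first entry $c$ and has $\sigma_j=\sigma$.
- (d$_j$) For each $\sigma\in\Sigma$, a copy tree with root $\theta^j_\sigma$ and leaves $Z^j_{c,\sigma}$, $c\in\mathbb F_q$.

Every tree has $2^h$ leaves for some $1\le h\le m$. Families (a) and (b$_j$) already determine $Y^r$ from $X$. The other families make this relation stable under small violations of the constraints.

**Cones.** Number the elements of $H$ by $0,\dots,\ell-1$. For $\alpha\in H^r$, let $\bar\alpha\in\mathbb R^r$ be the corresponding integer vector divided by $\ell\sqrt r$. The unit vectors $\omega_\alpha=(\bar\alpha,\sqrt{1-\|\bar\alpha\|^2})$ satisfy

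$$\|\omega_\alpha-\omega_{\alpha'}\|\ge\frac1{\ell\sqrt r},\qquad \alpha\ne\alpha'. \tag{2.2}$$

Write $z=(a,w,v_0,v_1)\in\mathbb R\times\mathbb R^{r+1}\times\mathbb R^2$. For $b\in\{0,1\}$, define

$$\begin{aligned}
\mathcal K&=\{z:\|w\|\le a,\ v_0\ge0,\ v_1\ge0\},\\
\lambda_{\alpha,b}(z)&=a-v_b-\Gamma(a-\omega_\alpha^Tw),\\
\mathcal K_{\alpha,b}&=\{z\in\mathcal K:\lambda_{\alpha,b}(z)\le\delta\}.
\end{aligned}$$

The linear functional $\lambda_{\alpha,b}$ has norm at most $2\Gamma$.

*Construction 1* [The equation with secret $\beta=(\beta_0,\dots,\beta_{K-1})\in\{0,1\}^K$].

1. Identify $\mathcal P$ with $\{0,1\}^m$ in a fixed way. Let $\operatorname{sh}(p,b)$ be the word obtained by deleting the first bit of $p$ and appending $b$. Put $p_0=0^m$ and $p_{t+1}=\operatorname{sh}(p_t,\beta_t)$.

2. For each *stage* $t=0,\dots,K-1$, introduce vectors $z^t_p=(a^t_p,w^t_p,v^t_{p,0},v^t_{p,1})\in\mathbb R^{r+4}$ for $p\in\mathcal P$, and $\tilde z^t_\nu\in\mathbb R^{r+4}$ for $\nu\in\mathbb F_q^{r+1}$. Also introduce $a^t\in\mathbb R^{\mathcal P}$ for $K\le t\le K+J$.

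3. In stage $t$, impose the following constraints.
   - (C1) For each of the $r+4$ coordinates, a separate link joins that coordinate of $(z_p^t)_p$ to the same coordinate of $(\tilde z^t_\nu)_\nu$.
   - (C2) $w_p^t=a_p^t\omega_{\alpha(p)}$ for each $p$.
   - (C3) $\tilde z^t_\nu\in\mathcal K_{\alpha(p_t),\beta_t}$ for each $\nu$ on $p_t$, and $\tilde z^t_\nu\in\mathcal K$ for each other $\nu$.
   - (C4) $v^t_{p,b}\le a^{t+1}_{\operatorname{sh}(p,b)}$ for each $p$ and $b$.

4. Add the initial constraint $a^0_{p_0}=1$, and the *tail* constraints $a_p^{t+1}=a_p^t$ for all $p$ and $K\le t<K+J$. Call the whole system $\mathcal S_\beta$.

5. Give every constraint its own copy of its variables. That is, put $\mathbb R^n=\prod_k\mathbb R^{I_k}$, $C=\prod_kC_k$ and $Ay=(y_{I_k})_k$. Let $V$ be the range of $A$, and let $P_C,P_V$ be the Euclidean projections.

6. Define $F_\beta(x)=\mu x+G(x)$. In the *monotone case*, take
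$$G=\tfrac12\big[I-(2P_V-I)(2P_C-I)\big]. \tag{2.3}$$
In the *gradient case*, take
$$G=\tfrac12\big[(I-P_C)+(I-P_V)\big]. \tag{2.4}$$

Only the sets in (C3) depend on $\beta$.

A *pattern* is a set $\mathcal E\subset\{1,\dots,n\}^2$. It is *$s$-sparse* if each row and each column contains at most $s$ of its elements. Algorithms are given $\mathcal E,\mu,L,R$ and may rely on the following assumption.

ASSUMPTION 1.

- (i) $F$ satisfies (1.2) on $\mathbb R^n$.
- (ii) The $i$th component of $F$ depends only on the variables $x_j$ with $(i,j)\in\mathcal E$.
- (iii) The solution satisfies $\|x^*\|\le R$.

An *evaluation* is a call to a fixed local oracle [9], that is, an oracle which gives the same answer at $x$ for any two maps that coincide near $x$. It may return $F(x)$ together with all derivatives that exist at $x$. Algorithms may be adaptive and randomized, and all other computation is free.

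## 3 Complexity analysis

We repeatedly use the fact that a $c$-Lipschitz function which is nonpositive on a set is at most $c$ times the distance to that set.

**Lemma 1.** *Assign arbitrary values to a tree of height $h$. Let $u$ be the root, $v\in\mathbb R^{2^h}$ the vector of leaves and $\rho$ the residual. For a copy, sum and bound tree, respectively,*

$$\|v-2^{-h/2}u\mathbf 1\|\le\sqrt{2h}\,\rho,\qquad |u-\mathbf 1^Tv|\le\sqrt{3\cdot2^h}\,\rho,\qquad \|v\|_\infty\le u+\sqrt{2h}\,\rho.$$

*Proof.* In a copy tree, the prescribed map from one level to the next is a linear isometry. The actual next level differs from the prescribed one by at most $\sqrt2$ times the residual of the constraints between them. Adding these $h$ errors and applying the Cauchy–Schwarz inequality gives the first bound.

In a sum tree, $u-\mathbf 1^Tv$ is the sum of the defects of the $2^h-1$ equations. Each defect is at most $\sqrt3$ times the corresponding distance in absolute value.

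In a bound tree, the absolute value of a child exceeds its parent by at most $\sqrt2$ times the corresponding distance. Add these inequalities along the path from a leaf to the root. In both cases the Cauchy–Schwarz inequality finishes the proof. $\square$

The next lemma is the main estimate. The matrix with columns $u_p^r$ has norm at least $(2^m/q^{r+1})^{1/2}=\sqrt q$. Nevertheless, a link amplifies violations only by a factor of order $\sqrt{r\ell m}$.

**Lemma 2.** *Let $p\in\mathcal P$.*

*(i) For every $a\in\mathbb R$, a link has a feasible assignment with $X=ae_p$, $Y^r=au_p^r$ and squared norm at most $8rma^2$.*

*(ii) Every assignment $y$ to a link satisfies*

$$|X_p-(u_p^r)^TY^r|\le\sqrt{r\ell/q}\,\|y\|+3\sqrt{r\ell m}\,\operatorname{res}(y). \tag{3.1}$$

*Proof.* Write $p=(\sigma_1,\dots,\sigma_r)$.

(i) Put $Y^j=au_p^j$, $\theta^j=|a|e_{\sigma_j}$ and $Z^j_{c,\sigma}=\theta^j_\sigma/\sqrt q$. Fill in the copy trees by their equations. Every sum or bound tree has at most one nonzero leaf. Repeat its value, or its absolute value in a bound tree, along the path to the root, and put zero elsewhere. All constraints hold. In each family, the variables on any one level have norm $|a|$. The total squared norm is therefore at most $(3r+1)(m+1)a^2\le8rma^2$.

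(ii) Put $S_j=(u_p^j)^TY^j$. Denote the residuals of the families by $\rho_a,\rho_{b,j},\rho_{c,j},\rho_{d,j}$. Lemma 1 gives $|S_0-X_p|\le\sqrt{2m}\,\rho_a$.

Fix $j\ge1$ and let

$$D=\{(c,\sigma)\in\mathbb F_q\times\Sigma:\ \sigma\ne\sigma_j,\ \sigma(c)=\sigma_j(c)\}.$$

Then $|D|=q(\ell-1)$. Distinct affine functions agree at no more than one point, so each $\sigma$ occurs in at most one pair of $D$. For $(c,\sigma)\in D$, let $\nu(c,\sigma)$ be the index $\pi_{j-1}(c,p)$ with $\sigma_j$ replaced by $\sigma$.

The leaves of the sum tree rooted at $Y^j_{\pi_j(c,p)}$ have indices $\pi_{j-1}(c,p)$ and $\nu(c,\sigma)$, $(c,\sigma)\in D$. Applying Lemma 1 to these $q$ trees and then the Cauchy–Schwarz inequality, we get

$$|S_j-S_{j-1}|\le\sqrt{3\ell}\,\rho_{b,j}+q^{-1/2}\sum_{(c,\sigma)\in D}|Y^{j-1}_{\nu(c,\sigma)}|. \tag{3.2}$$

Let $\rho'_{c,\sigma}$ be the residual of the bound tree rooted at $Z^j_{c,\sigma}$, and $\rho''_\sigma$ that of the copy tree rooted at $\theta^j_\sigma$. By Lemma 1,

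$$|Y^{j-1}_{\nu(c,\sigma)}|\le Z^j_{c,\sigma}+\sqrt{2m}\,\rho'_{c,\sigma}\le q^{-1/2}|\theta^j_\sigma|+\sqrt{2m}\,(\rho'_{c,\sigma}+\rho''_\sigma).$$

No $\sigma$ is repeated in $D$, and $|D|\le q\ell$. Hence (3.2) and the Cauchy–Schwarz inequality yield

$$|S_j-S_{j-1}|\le\sqrt{\ell/q}\,\|\theta^j\|+\sqrt{2\ell m}\,(\rho_{b,j}+\rho_{c,j}+\rho_{d,j}).$$

Now sum over $j$. We have $\sum_j\|\theta^j\|\le\sqrt r\,\|y\|$, and the $3r+1$ residuals add up to at most $\sqrt{3r+1}\,\operatorname{res}(y)$. Since $2(3r+1)\le9r$, this proves (3.1). $\square$

We now show that every short, nearly feasible point of $\mathcal S_\beta$ is large at the last pointer.

**Lemma 3.** *Suppose that $\sqrt q\ge20J$. Then $\mathcal S_\beta$ has a feasible point $\bar y$ with $\|\bar y\|^2\le2J$. Moreover, if*

$$\|y\|\le3\sqrt J\qquad\text{and}\qquad\operatorname{res}(y)\le\frac1{20\sqrt J}, \tag{3.3}$$

*then $a^t_{p_K}\ge0.85$ for $K\le t\le K+J$.*

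*Proof.* For $t<K$, let $\zeta^t=(1,\omega_{\alpha(p_t)},1-\beta_t,\beta_t)$. This vector lies in $\mathcal K$, has squared norm $3$ and is annihilated by $\lambda_{\alpha(p_t),\beta_t}$. Put $z^t_{p_t}=\zeta^t$, $z_p^t=0$ for $p\ne p_t$, and $\tilde z^t_\nu=(u^r_{p_t})_\nu\zeta^t$. Complete the links by Lemma 2(i), and put $a^t=e_{p_K}$ for $t\ge K$. This point is feasible, and its squared norm is at most $24rmK+J+1\le2J$.

Now let $y$ satisfy (3.3). For $t<K$, let $y^t$ collect the variables of the links of stage $t$, and let $\rho_t$ be the residual of that stage. Write $p=p_t$, $\lambda=\lambda_{\alpha(p),\beta_t}$ and $\bar z=q^{-1/2}\sum_{\nu\in p}\tilde z^t_\nu$. Lemma 2(ii), applied to each coordinate, and the triangle inequality in $\mathbb R^{r+4}$ give

$$\|z_p^t-\bar z\|\le\sqrt{r\ell/q}\,\|y^t\|+3\sqrt{r\ell m}\,\rho_t.$$

The constraints (C3) at the $q$ points of $p$ give

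$$\lambda(\bar z)\le\delta\sqrt q+2\Gamma\rho_t.$$

From (C2) and (C4), we have $a_p^t-\omega_{\alpha(p)}^Tw_p^t\le\sqrt2\rho_t$ and $v^t_{p,\beta_t}\le a^{t+1}_{p_{t+1}}+\sqrt2\rho_t$. Thus

$$\lambda(z_p^t)\ge a^t_{p_t}-a^{t+1}_{p_{t+1}}-2\Gamma\rho_t.$$

Since $\|\lambda\|\le2\Gamma\le\Lambda$, the last three displays imply

$$a^t_{p_t}-a^{t+1}_{p_{t+1}}\le\delta\sqrt q+\frac{2\Lambda}{\sqrt q}\|y^t\|+8\Lambda\rho_t. \tag{3.4}$$

The quantity $1-a^0_{p_0}$ is at most the residual of the initial constraint. Each tail step decreases $a_{p_K}^t$ by at most $\sqrt2$ times its residual. We add these inequalities to (3.4) and apply the Cauchy–Schwarz inequality. For $K\le t\le K+J$ this gives

$$\begin{aligned}
1-a^t_{p_K}&\le K\delta\sqrt q+2\Lambda\sqrt{K/q}\,\|y\|+(1+64\Lambda^2K+2J)^{1/2}\operatorname{res}(y)\\
&\le\frac1{80}+\frac{\|y\|}{80\sqrt J}+2\sqrt J\operatorname{res}(y)\le0.15,
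\end{aligned}$$

where we used $2\Lambda\sqrt K=\sqrt J/4$ and $\sqrt q\ge20J$. $\square$

From now on, let $\bar\kappa=\kappa$ in the monotone case and $\bar\kappa=\sqrt\kappa$ in the gradient case.

**Lemma 4.** *Suppose that $\sqrt q\ge20J$ and $\bar\kappa\ge121J$. Put $\mu=1/(\kappa-1)$, $L=1+\mu$ and $R=3\sqrt J$. There are a $(2r+8)$-sparse pattern $\mathcal E$ and a linear map $Q:\mathbb R^n\to\mathbb R^{\mathcal P}$ with $\|Q\|\le J^{-1/2}$, both independent of $\beta$, with the following properties.*

*(i) $F_\beta$ satisfies Assumption 1, its zero satisfies $\|x^*\|\le\sqrt{8J}$, and in the gradient case it is a gradient. This remains true if any of the sets in (C3) are replaced by $\mathcal K$.*

*(ii) The zero of $F_\beta$ satisfies $(Qx^*)_{p_K}\ge0.85$.*

*Proof.* Let $Mx$ be the assignment obtained by averaging the copies of each variable. Then $\|M\|\le1$, $P_V=AM$, and

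$$\operatorname{res}(Mx)=\operatorname{dist}(P_Vx,C). \tag{3.5}$$

(i) The coordinates of $x$ are pairs $(i,k)$ with $i\in I_k$. The map $P_C$ acts separately on each constraint, and $P_V$ acts separately on the copies of each variable. Hence both versions of $F_\beta$ have the pattern

$$\mathcal E=\{((i,k),(i',k')):i\in I_{k'}\}.$$

Row $(i,k)$ has $\sum_{k':\,i\in I_{k'}}|I_{k'}|$ entries. This number is at most $3+(r+2)+2+2$ for a variable $a_p^t$, at most $3+(r+4)$ for a coordinate of $w_p^t$ or $\tilde z_\nu^t$, and at most $9$ otherwise.

The number of entries in column $(i',k')$ is the total number of copies of the variables in $I_{k'}$. It is at most $4+2(r+1)$ for (C2) and $2(r+4)$ for (C3). All other constraints have at most three variables, each with at most four copies. Thus $\mathcal E$ is $(2r+8)$-sparse.

Projections onto closed convex sets and the associated reflections are nonexpansive. Therefore both (2.3) and (2.4) are monotone and $1$-Lipschitz, which gives (1.2). In the gradient case, $F_\beta=\nabla f$ with

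$$f(x)=\tfrac\mu2\|x\|^2+\tfrac14\operatorname{dist}(x,C)^2+\tfrac14\operatorname{dist}(x,V)^2. \tag{3.6}$$

The point $\bar x=A\bar y$ lies in $V\cap C$. Hence $G(\bar x)=0$, and $\|\bar x\|^2\le4\|\bar y\|^2\le8J$. Monotonicity gives

$$0\le G(x^*)^T(x^*-\bar x)=-\mu\,(x^*)^T(x^*-\bar x),$$

so $\|x^*\|\le\|\bar x\|$. Enlarging sets in (C3) to $\mathcal K$ affects none of these arguments.

(ii) In the monotone case, we have

$$G(x)=P_V(x-P_Cx)+(I-P_V)P_Cx,\qquad P_Vx-P_Cx=P_V(x-P_Cx)-(I-P_V)P_Cx.$$

The two summands are orthogonal, so these vectors have equal norms. By (3.5) and $\mu\le1/(60J)$,

$$\operatorname{res}(Mx^*)\le\|G(x^*)\|=\mu\|x^*\|\le\frac1{20\sqrt J}.$$

In the gradient case, $f(x^*)\le f(\bar x)\le\mu R^2/2$ and $\sqrt\mu\le1/(120J)$. Hence

$$\operatorname{res}(Mx^*)\le\operatorname{dist}(x^*,V)+\operatorname{dist}(x^*,C)\le2\sqrt\mu\,R\le\frac1{20\sqrt J}.$$

In both cases $Mx^*$ satisfies (3.3). Define $Qx$ as the average of the $J$ blocks $a^{K+1},\dots,a^{K+J}$ of $Mx$. Then $\|Q\|\le J^{-1/2}$, and Lemma 3 proves (ii). $\square$

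It remains to show that the cuts are hard to find. We say that $z\in\mathbb R^{r+4}$ *exposes* the slope $\alpha$ if $\lambda_{\alpha,b}(P_{\mathcal K}z)>0$ for some $b\in\{0,1\}$.

**Lemma 5.** *A point $z$ exposes at most one slope. If it does not expose $\alpha$, then for both values of $b$ the projections onto $\mathcal K_{\alpha,b}$ and $\mathcal K$ coincide on the ball with centre $z$ and radius $\delta/(2\Gamma)$.*

*Proof.* Let $P_{\mathcal K}z=(a,w,v_0,v_1)$. If $z$ exposes $\alpha$, then $a>\Gamma(a-\omega_\alpha^Tw)\ge0$. Since $\|w\|\le a$,

$$\|\omega_\alpha-w/a\|^2\le2(1-\omega_\alpha^Tw/a)<\frac2\Gamma=\frac1{4r\ell^2}.$$

By (2.2), at most one $\alpha$ has this property.

Suppose that $z$ does not expose $\alpha$ and that $\|z'-z\|\le\delta/(2\Gamma)$. Then $\lambda_{\alpha,b}(P_{\mathcal K}z')\le\delta$. Thus $P_{\mathcal K}z'$ belongs to the subset $\mathcal K_{\alpha,b}$, and so it is also the nearest point of that subset. $\square$

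**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $s\ge55$ be an integer, and let $\mu,L,R>0$ with $\kappa=L/\mu\ge2$.*

*(a) There is an $s$-sparse pattern $\mathcal E$ such that any randomized algorithm which, for every $F$ satisfying Assumption 1, returns $\hat x$ with*

$$\mathbb P\big(\|\hat x-x^*\|\le R/10\big)\ge1/2$$

*needs at least $c_0\Phi_s(\kappa)$ evaluations in the worst case.*

*(b) If $F$ is also promised to be the gradient of a convex function, the same statement holds with the bound $c_0\Phi_s(\sqrt\kappa)$.*

*For fixed $s$, the dimension is bounded by a polynomial in $\kappa$.*

*Proof.* We treat both cases together.

*Choice of parameters.* Put $r=2\lfloor(s-8)/4\rfloor$. Then $2r+8\le s$ and $r\ge(s-11)/2\ge2s/5$. Let $\ell$ be the least power of two with $\ell\ge\bar\kappa^{4/r}$. Then

$$\sqrt q\ge\bar\kappa,\qquad \ell^5\le32\,\bar\kappa^{50/s},\qquad m\le r^2\log_2\ell\le r(r+4\log_2\bar\kappa).$$

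Consequently, for an absolute constant $c_0>0$,

$$B:=\frac{\bar\kappa}{121\cdot2^{12}r^3\ell^5m^2}\ge2c_0\Phi_s(\bar\kappa).$$

It suffices to prove that $B/2$ evaluations are needed. If $B<2$, take $n=1$. Without an evaluation, no algorithm succeeds with probability $1/2$ on each of the three maps $\mu x$ and $\mu(x\pm R)$.

Assume therefore that $B\ge2$, and put $T=\lfloor B\rfloor-1$. By (2.1), $121J\le\bar\kappa\le\sqrt q$, so Lemma 4 applies. Scaling the argument and the values of $F$ allows us to use the constants $\mu,L,R$ of that lemma. For fixed $s$, the numbers $q,2^m,K,J$, and hence $n$, are polynomially bounded in $\kappa$. Since $T+1\ge B/2$, it is enough to show that $T$ evaluations do not suffice.

*A simulated run.* Consider an algorithm making at most $T$ evaluations, and pad it to exactly $T$. Fix its random choices, and draw $\beta$ uniformly from $\{0,1\}^K$.

Let $F^{[j]}$ be the map obtained by replacing all sets in (C3) by $\mathcal K$ in the stages $t\ge jm$. It is admissible by Lemma 4(i), and it depends only on the bits $\beta_i$ with $i<jm$. In the *simulated run*, we answer the $j$th evaluation using $F^{[j]}$. Its $j$th query $x^{(j)}$ then depends only on the bits with $i<(j-1)m$. Its output $\tilde x$ depends only on those with $i<Tm$.

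Call a line $p$ *inspected in stage $t$* by a query if, for some $\nu\in p$, the block of the query belonging to constraint (C3) at $(t,\nu)$ exposes $\alpha(p)$. By Lemma 5, each point $\nu$ accounts for at most one slope, and hence for at most one line. A query therefore inspects at most $q^{r+1}$ lines in each stage.

For $t\ge jm$, the line $p_t=(\beta_{t-m},\dots,\beta_{t-1})$ is uniform on $\mathcal P$ and independent of $x^{(j)}$. It is inspected in stage $t$ by $x^{(j)}$ with probability at most

$$\frac{q^{r+1}}{(\ell q)^r}=\frac1q.$$

Let $\mathcal B$ be the event that this happens for some $1\le j\le T$ and $jm\le t<K$. Since $T,K\le J$ and $q\ge400J^2$, we have $\mathbb P(\mathcal B)\le1/400$.

Outside $\mathcal B$, Lemma 5 shows that $F_\beta$ and $F^{[j]}$ coincide near $x^{(j)}$ for every $j$. By induction on $j$, the true run then equals the simulated run, and $\hat x=\tilde x$.

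*The output.* If $\|\tilde x-x^*\|\le R/10=0.3\sqrt J$, then Lemma 4 gives

$$(Q\tilde x)_{p_K}\ge0.5\qquad\text{and}\qquad\|Q\tilde x\|\le3.3. \tag{3.7}$$

A vector of norm at most $3.3$ has at most $43$ entries that are at least $0.5$. Since $K=(T+1)m$, the line $p_K$ is uniform and independent of $\tilde x$. Thus (3.7) has probability at most $43/2^m\le43/400$.

The true run therefore succeeds with probability at most $44/400<1/2$. Averaging over the random choices of the algorithm, we obtain a fixed $\beta$ on which its success probability is below $1/2$. $\square$

*Remark 1.* The theorem remains true when $F$ is promised to be $C^\infty$, with no bound imposed on its higher derivatives. To see this, convolve $F_\beta$ and every $F^{[j]}$ with one smooth probability density supported in a ball about the origin of radius

$$\eta<\min\{\delta/(2\Gamma),\ \sqrt J/(20\kappa)\}.$$

This preserves (1.2), the pattern and the gradient property. Each map changes by at most $L\eta$, so its zero moves by at most $\kappa\eta<\sqrt J/20$. Hence the zeros still have norm at most $R$, and the zero of the smoothed $F_\beta$ satisfies $(Qx^*)_{p_K}\ge0.8$. This is enough for (3.7). The radius in Lemma 5 ensures that the smoothed maps still coincide near the queries outside $\mathcal B$.

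The potentials (3.6) also coincide there. Part (b) therefore allows the oracle to return values of $f$ as well.

## 4 Comparison with known methods

The next estimate follows from the usual analysis of hyperplane projection [6, 12]. We include it to display the dependence on $\kappa$. Its line search is that of [6], with both constants scaled by $L$.

**Proposition 1.** *Suppose that (1.2) and (1.4) hold, and fix $\gamma\in(0,1)$. Let $\alpha_k$ be the largest number $\alpha\in\{\gamma^i/L:i\ge0\}$ such that*

$$-F(x_k+\alpha d_k)^Td_k\ge L\alpha\|d_k\|^2.$$

*Then the iteration (1.3) reduces $\|x_k-x^*\|$ tenfold within $O(\kappa)$ evaluations. The constant depends only on $\tau_1,\tau_2$ and $\gamma$.*

*Proof.* Assume that $F(x_k)\ne0$. The test holds whenever $\alpha\le\tau_1/(2L\tau_2^2)$. Hence the number of trials is bounded, and $\alpha_k\ge c_1/L$ with $c_1=\min\{1,\gamma\tau_1/(2\tau_2^2)\}$.

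Put $h=\|x_k-z_k\|$. Since $\|d_k\|\ge\tau_1\|F(x_k)\|$, we have $\|F(z_k)\|\le c_2Lh$ with $c_2=1+1/(c_1\tau_1)$. Also $F(z_k)^T(x_k-z_k)\ge Lh^2$. The quotient $\xi$ in (1.3) is therefore at least $1/(c_2^2L)$, and

$$\begin{aligned}
\|x_{k+1}-x^*\|^2&=\|x_k-x^*\|^2-2\xi F(z_k)^T(z_k-x^*)-\xi F(z_k)^T(x_k-z_k)\\
&\le\|x_k-x^*\|^2-\xi\mu\big(\|z_k-x^*\|^2+h^2\big)\\
&\le\Big(1-\frac1{2c_2^2\kappa}\Big)\|x_k-x^*\|^2.\qquad\square
\end{aligned}$$

Theorem 1 also gives lower bounds without strong monotonicity.

**Corollary 1.** *Let $s\ge55$. Consider monotone $L$-Lipschitz maps that have a known $s$-sparse pattern and a zero of norm at most $R$. For suitable patterns, the following bounds hold for all algorithms that succeed with probability at least $1/2$.*

*(a) If $0<\varepsilon\le LR/20$, finding $\hat x$ with $\|F(\hat x)\|\le\varepsilon$ requires at least $c_0\Phi_s(LR/(10\varepsilon))$ evaluations.*

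*(b) If $F=\nabla f$ and $0<\varepsilon\le LR^2/400$, finding $\hat x$ with $f(\hat x)-\min f\le\varepsilon$ requires at least $c_0\Phi_s\big(\sqrt{LR^2/(200\varepsilon)}\big)$ evaluations.*

*Proof.* Apply Theorem 1 with $\mu=10\varepsilon/R$ in (a) and $\mu=200\varepsilon/R^2$ in (b). On the resulting strongly monotone subclass, the stated accuracy implies $\|\hat x-x^*\|\le R/10$. $\square$

Table 1 collects the results. In each row, the listed method needs $O(t)$ evaluations and makes no use of sparsity. On some $s$-sparse pattern, every algorithm needs $c_0\Phi_s(t)$. For $s=\max\{55,\lceil\ln t\rceil\}$, the two bounds differ by a factor $O(\ln^7t)$ as $t\to\infty$.

**Table 1.** Problems covered by the lower bound $c_0\Phi_s(t)$.

| Problem | Accuracy | $t$ | Method with $O(t)$ evaluations |
|---|---|---|---|
| Strongly monotone | $\lVert\hat x-x^*\rVert\le R/10$ | $\kappa$ | Projection method of Proposition 1 |
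| Strongly convex | $\lVert\hat x-x^*\rVert\le R/10$ | $\sqrt\kappa$ | Accelerated gradient [10] |
| Monotone | $\lVert F(\hat x)\rVert\le\varepsilon$ | $LR/(10\varepsilon)$ | Extra anchored gradient [13] |
| Convex | $f(\hat x)-\min f\le\varepsilon$ | $\sqrt{LR^2/(200\varepsilon)}$ | Accelerated gradient [10] |

## 5 Conclusions

For linear systems, a known sparse pattern removes the condition number from the evaluation count. We have shown that for nonlinear monotone equations and smooth convex minimization, the worst case over $s$-sparse patterns retains the classical exponents up to $O(1/s)$. This holds against all algorithms with local information, including sparse Newton and quasi-Newton methods. When $s$ is of order $\ln\kappa$, low-storage projection methods are within a polylogarithmic factor of the best possible algorithm for a tenfold error reduction.

The patterns are specially constructed and the constants are large. The theorem does not give a lower bound for banded patterns or for small $s$, and it does not determine the exact exponent for a fixed $s$. In the strongly monotone case it concerns a fixed error reduction, and we have not proved an additional factor $\ln(1/\varepsilon)$ for high accuracy.
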